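# Testing in high-dimensional linear models with randomly signed nuisance coefficients: a threshold at the squared sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-flipping tests assume that the errors have random signs and leave their magnitudes unrestricted. We make the same assumption about the nuisance coefficients of a linear model with $n$ observations and $q\ge n$ nuisance covariates, exempting up to $\sqrt n/\mathrm{polylog}(n)$ of them. The magnitudes are arbitrary and may depend on the design. The covariate vectors are i.i.d. and sub-Gaussian, with an unknown, well-conditioned covariance matrix. For $q\le n^2/\mathrm{polylog}(n)$ we construct a test of one coefficient that controls the type I error rate asymptotically, uniformly over all magnitudes. It detects effects of order $n^{-1/2}$ when the nuisance is the sum of a sparse part and sub-Gaussian random effects. For Gaussian covariates and a suitable ridge penalty, it matches an oracle that knows the variance components and the covariate distribution. The exponent 2 is sharp. For Gaussian covariates, with the tested one independent of the others, no valid test matches this oracle once $q$ is of order $n^2$. For $q$ polynomially larger, we determine the smallest detectable effect, including its constant. It is of order $\{\log(q/n^2)/n\}^{1/2}$.

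*keywords:* Group invariance; Sign-flipping; High-dimensional inference; Heteroscedasticity; Ridge regression; Detection boundary

## 1 Introduction

This paper is about testing one coefficient of a linear model when the number $q$ of nuisance covariates is at least the sample size $n$, the nuisance coefficients need not be sparse, and the errors may be heteroscedastic. Hemerik, Thoresen and Finos (2021) approached this problem by permuting or sign-flipping ridge residuals. Their tests kept the nominal level in simulations with dense nuisance, where some competitors did not. Their proof of validity covers fixed $q$ only. This leaves open whether a symmetry assumption can take the place of sparsity when $q\ge n$, and what that would cost in power.

The available guarantees rest on other assumptions. The finite-sample permutation tests of Lei and Bickel (2021) and Wen, Wang and Wang (2022) need $q<n$. The debiased Lasso needs fewer than about $\sqrt n$ nonzero coefficients (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Dense coefficients are allowed if the dependence among the covariates is sparse (Zhu and Bradic, 2018; Xiong et al., 2026) or known (Bellec and Zhang, 2023). Lu (2026) studies estimation without these conditions when $q$ is proportional to $n$. For $q\ge n^{1+\delta}$, the lower bounds of Cai and Guo (2017) and Bradic, Fan and Zhu (2022) show that effects of order $n^{-1/2}$ cannot be detected without a further assumption.

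Those lower bounds use many small confounders that all push in the same direction. We exclude this by assuming that the nuisance coefficients have random signs, apart from a sparse set of exceptions. Nothing is assumed about their magnitudes. In particular, the covariates most correlated with the tested one may have the largest effects. The assumption is much weaker than the random effects model behind ridge regression, in which all coefficients share one normal distribution.

Random signs were used by Candès and Plan (2009) to study the Lasso in sparse models. The closest work on testing concerns shift-share designs, where independent shocks with unequal variances enter through a fixed matrix (Adão, Kolesár and Morales, 2019; Alvarez, Ferman and Oliveira, 2022). There the shocks are observed, or recovered by a regression that needs $q\le n$. In our problem they cannot be recovered.

We show that random signs can replace sparsity until $q$ reaches about $n^2$, and we determine the cost beyond that point. Table 1 gives an overview.

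**Table 1.** Results for Gaussian covariates, a tested covariate of variance 1 that is independent of the others, and the Gaussian alternative of Section 4 with nonzero random effects. Here $\sigma_Y^2$ is the variance of the outcome when $\beta=0$.

| Number of nuisance covariates | What valid tests can achieve |
|---|---|
| $n\le q\le n^2/\log^A n$ | The power of the most powerful test with known variances |
| $q$ at least a constant times $n^2$ | Strictly less than that power |
| $n^{2+\delta}\le q\le n^{\kappa}$ | Detection boundary $z_\alpha\sigma_Y\{2\log(q/n^2)/n\}^{1/2}$ |

Section 2 describes the model and the main idea. Section 3 defines the test and states its validity, and Section 4 treats power. The theorems are proved in the Supplementary material.

## 2 Nuisance coefficients with random signs

### 2.1 Notation and basic ideas

The model is
$$Y=X\beta+Z\gamma+\epsilon,$$
with $X\in\mathbb R^n$ and $Z$ an $n\times q$ matrix. We call $(X,Z)$ the design. We test $\beta=0$ against $\beta>0$ at a fixed level $\alpha\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\circ$ is the entrywise product.

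The null model $\mathcal H(s)$ states that $\beta=0$ and $\gamma=\gamma^0+\gamma^1$, where:

1. Given the design, the distribution of $(\gamma^1,\epsilon)$ is unchanged when any of its $q+n$ entries are multiplied by $-1$.
2. The vector $\gamma^0$ has at most $s$ nonzero entries. It may depend on the design, $\gamma^1$ and $\epsilon$ in any way.

No moments of $\gamma$ or $\epsilon$ are required. Taking $\gamma^1=0$ gives the usual sparse model with symmetric errors.

Errors and coefficients can be treated together. Put
$$D=(Z,\sqrt n I_n),\qquad \theta=(\gamma^1,\epsilon/\sqrt n),$$
so that $Y=X\beta+Z\gamma^0+D\theta$. Under $\mathcal H(s)$, given the design and the magnitudes $|\theta_j|$, the signs of the $\theta_j$ are independent and fair.

### 2.2 Choice of test statistic

Suppose for now that $\gamma^0=0$. Let $a$ be a unit vector computed from the design, and put $c=D'a$. The main example is $a$ proportional to the ridge residual
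$$V_\lambda^{-1}X,\qquad V_\lambda=I+ZZ'/\lambda .$$
Up to centering and scaling, $a'Y$ is then the statistic used by Hemerik et al. (2021).

Under the null model $a'Y$ is symmetric, so the difficulty lies in its spread. Given the magnitudes, its variance is $\sum_j c_j^2\theta_j^2$. Flipping the signs of the entries of $Y$ gives a reference distribution with variance $\sum_i a_i^2Y_i^2$ instead. On average this falls short by
$$\sum_{j=1}^q t_j\gamma_j^2,\qquad t_j=(a'Z_{\cdot j})^2-\sum_i a_i^2Z_{ij}^2. \tag{1}$$

We estimate (1) by a quadratic form in $Y$. A count of equations suggests how far this can go. Removing the nuisance from $a'Y$ takes $q$ equations in the $n$ entries of $a$. Estimating (1) without bias takes $q$ equations in the $n(n-1)/2$ off-diagonal entries of a symmetric matrix. The estimate must also be accurate for all magnitudes, and the lower bounds must apply to all tests, so the count is only a guide.

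Unbiased quadratic estimation of unequal variances goes back to Rao (1970); see also Cattaneo, Jansson and Newey (2018). The forms below are related to LD score regression (Bulik-Sullivan et al., 2015).

## 3 High-dimensional nuisance

**Assumption A.** For a constant $\kappa\ge2$, the rows of $(X,Z)$ are i.i.d. centered vectors with sub-Gaussian norm at most $\kappa$. Their covariance matrix has eigenvalues in $[1/\kappa,\kappa]$. The covariance matrix $\Sigma$ of a row of $Z$ has unit diagonal, and $n\le q\le n^\kappa$.

The covariance matrix is unknown, and neither it nor its inverse need be sparse.

The equicorrelated Gaussian designs of Hemerik et al. (2021), with correlation $\rho\in(0,1)$, can be brought into this form. Let $F$ be the vector of row means of $Z$ plus simulated $N(0,(1-\rho)/q)$ noise. Then $E=Z-F1'$ has independent entries, and $(X,E,F)$ satisfies Assumption A after rescaling. Since $Z\gamma=E\gamma+F\sum_j\gamma_j$, this only increases $s$ by one.

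### 3.1 A ridge residual test with corrected variance

For a block $I_k$ of $m$ rows and $v\in\mathbb R^q$, let $M_k(v)$ be the $n\times n$ matrix with entries
$$M_k(v)_{ii'}=\frac1{m(m-1)}\sum_{l=1}^q v_lZ_{il}Z_{i'l}\quad\text{for distinct } i,i'\in I_k,$$
and zeros elsewhere. The mean of $Z_{\cdot j}'M_k(v)Z_{\cdot j}$ is $\{(\Sigma\circ\Sigma)v\}_j$. We would therefore like to solve $(\Sigma\circ\Sigma)v=t$. As $\Sigma$ is unknown, we iterate and use a fresh block in each step. This is an adaptation of the golfing scheme of Gross (2011).

Let $A$ be a large constant, and set
$$\ell=\log n,\qquad m=\lfloor n/\ell\rfloor,\qquad L=2\max\{0,\log(q\ell^A/n^2)\}.$$
Let $B=\lceil6\kappa^2\log\ell\rceil$ if $L=0$, and $B=0$ otherwise. The penalty $\lambda\in[q/\kappa,\infty]$ is fixed in advance.

**Algorithm 1.**

1. Set aside fixed disjoint blocks $I_1,\dots,I_{B+1}$ of $m$ rows each.
2. Let $b$ maximize $2b'X-b'V_\lambda b$ among vectors that vanish on these blocks and satisfy $|D'b|_\infty\le\ell\sqrt n$. Put $a=b/|b|$. If $b=0$, do not reject.
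3. Let $t^{(1)}$ be the vector in (1). For $k=1,\dots,B$ put
$$v^{(k)}=t^{(k)}/\kappa,\qquad t_j^{(k+1)}=t_j^{(k)}-Z_{\cdot j}'M_k(v^{(k)})Z_{\cdot j}.$$
Finally put $v_j^{(B+1)}=(t_j^{(B+1)}-L)_+$.
4. Let $M=\mathrm{diag}(a_i^2)+n^{-1}(L+1/\ell)I+\sum_{k=1}^{B+1}M_k(v^{(k)})$.
5. Regress $Y$ on $Z$ by the Lasso. Start from the smallest penalty that gives the zero solution, and halve it until the solution has more than $s\ell$ nonzero entries. Let $\hat\gamma$ be the preceding solution, or a limit point if this never happens. Put $r=Y-Z\hat\gamma$.
6. With $\hat\sigma^2=(r'Mr)_+$ and $g=|D'r|_\infty/n$, reject if
$$a'r>z_\alpha\hat\sigma+s\ell^Ag. \tag{2}$$

Without the bound on $D'b$, step 2 returns the ridge residual of $X$ on the remaining rows. The bound is of the kind used by Javanmard and Montanari (2014). The last term in (2) protects the level when a few coefficients or errors dominate the residuals.

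### 3.2 Type I error control

**Theorem 1.** *There is a constant $A_0(\kappa)$ such that the following holds for each $A\ge A_0(\kappa)$. Let Assumption A hold and let $1\le s\le\sqrt n/\ell^{2A}$. If $q>n^2/\ell^A$, assume also that the rows are Gaussian. Then, outside a set of designs of probability $o(1)$,*
$$\sup_{\mathcal H(s)}\mathbb P(\text{Algorithm 1 rejects}\mid X,Z)\le\alpha+o(1).$$
*Both $o(1)$ terms are uniform over the permitted design distributions. The conclusion remains true if step 5 uses any estimator with at most $s\ell$ nonzero entries.*

The supremum is taken after the design has been drawn. The magnitudes may therefore be chosen with full knowledge of $X$, $Z$ and the test.

## 4 Power

We evaluate power at the alternatives that motivate ridge regression. In the *reference alternative*, $\gamma=\gamma^0+\gamma^1$, where $\gamma^0$ is any vector with at most $s$ nonzero entries. The entries of $\sqrt q\gamma^1$ and $\epsilon$ are independent of each other and of the design. They are centered, have sub-Gaussian norm at most $\kappa$, and have fixed variances $\tau^2\ge0$ and $\sigma^2>0$ respectively. The *Gaussian alternative* is the case with normal entries and $\gamma^0=0$. Put
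$$V=\sigma^2I+\tau^2ZZ'/q,\qquad\sigma_Y^2=\sigma^2+\tau^2.$$
Write the population regression of $X$ on $Z$ as $X=Z\xi+\eta$, and let $\omega^2=\mathrm{var}(\eta_i)$.

We call a sequence of tests *valid for $\mathcal H(s)$* if its rejection probability, averaged over the design, is at most $\alpha+o(1)$ uniformly over $\mathcal H(s)$. Theorem 1 implies this property.

### 4.1 Fewer than $n^2$ nuisance covariates

**Theorem 2.** *Let the conditions of Theorem 1 hold with $q\le n^2/\ell^A$. Put $J=(a'X)^2/a'Va$ and $J^*=\eta'V^{-1}\eta$.*

*(a) Under the reference alternative,*
$$\sup_\beta\big|\mathbb P_\beta(\text{Algorithm 1 rejects}\mid X,Z)-\Phi(\beta\sqrt J-z_\alpha)\big|\to0$$
*in probability. Moreover, $J/n$ is bounded away from zero with probability tending to one.*

*(b) Suppose the rows are Gaussian, and either $\lambda=q\sigma^2/\tau^2$ or $q/n\to\infty$. Then $J\ge(1-o_{\mathbb P}(1))J^*$.*

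The quantity $J^*$ is the information of the oracle test based on $\eta'V^{-1}Y$, which uses the unknown $\xi$. It cannot be improved in general. If $\xi$ has at most $s$ nonzero entries, then $N(\beta Z\xi,V)$ belongs to $\mathcal H(s)$. By the Neyman–Pearson lemma, no valid test then has asymptotic power above $\Phi(h-z_\alpha)$ at the Gaussian alternative with $\beta=h/\sqrt{J^*}$, $h>0$. Under the conditions of (b), Algorithm 1 reaches this power whether $\xi$ is sparse or not.

### 4.2 More than $n^2$ nuisance covariates

For $q>n^2$ define
$$\beta_n=\frac{\sigma_Y}{\omega}\sqrt{\frac{2\log(q/n^2)}n}.$$

**Theorem 3.** *Let Assumption A hold with Gaussian rows, and consider the Gaussian alternative. In (a) and (b), let $X$ be independent of $Z$ and let $\varphi_n$ be any tests that are valid for $\mathcal H(0)$.*

*(a) If $\liminf q/n^2>0$ and $\tau>0$, then for every $h>0$ the power of $\varphi_n$ at $\beta=h/\sqrt{J^*}$ has limit superior strictly below $\Phi(h-z_\alpha)$.*

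*(b) If $q/n^2\to\infty$, then for every $h>0$,*
$$\limsup_n\ \inf_{\beta\ge h\beta_n}\mathbb E_\beta\varphi_n\le\frac{\alpha}{1-\Phi(h)}.$$

*(c) Let $q\ge n^{2+\delta}$ for a fixed $\delta>0$, let $\lambda=\infty$, and let $A$ and $s$ be as in Theorem 1. For every $h>z_\alpha$, the power of Algorithm 1 tends to one uniformly over $\beta\ge h\beta_n$. Here $X$ may be correlated with $Z$.*

The bound in (b) is below one exactly when $h<z_\alpha$. Where both (b) and (c) apply, the detection boundary is thus $z_\alpha\beta_n$.

The proofs of (a) and (b) use magnitudes that depend on the realized design. The same rate is forced without that freedom, because $\xi$ is unknown.

**Theorem 4.** *Let $q\le n^\kappa$ and $q/n^2\to\infty$. Suppose $\varphi_n$ has unconditional size at most $\alpha+o(1)$, uniformly over the following null models. The rows are Gaussian with unit variances, $\Sigma=I$ and covariance eigenvalues in $[1/2,2]$. The $|\gamma_j|$ are nonrandom, their signs are independent and fair, and the errors are i.i.d. centered normal. Signs, errors and design are independent.*

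*Then, at the Gaussian alternative with all covariates independent standard normal, for every $h>0$,*
$$\limsup_n\ \inf_{\beta\ge h\beta_n}\mathbb E_\beta\varphi_n\le\frac{\alpha}{1-\Phi(12h)}.$$

## 5 Discussion

For well-conditioned designs, the familiar limit of about $\sqrt n$ nonzero coefficients applies only to coefficients whose signs may be systematic. Nearly $n^2$ further coefficients of arbitrary size can be present if their signs are random. The ridge residual statistic remains a suitable basis for the test, once its sign-flipping variance is corrected by (1).

The results have limits. They are asymptotic, the constants have not been tuned, and we report no simulations. They do not establish the validity of the procedures of Hemerik et al. (2021) themselves, nor do they cover dense coefficients with a common sign. The ridge penalty is not data-driven, which affects efficiency only when $q/n$ stays bounded. The optimal power for $q$ within logarithmic factors of $n^2$ remains open.

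## Supplementary material

Throughout, $n$ is large and $C$ denotes constants that depend only on $\kappa$, $\sigma$ and $\tau$. We write $x\lesssim y$ if $x\le\ell^{C_0}y$ for an exponent $C_0$ that depends only on $\kappa$, and in particular not on $A$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Put
$$\Gamma=D'D/n,\qquad\tilde\Sigma=\mathrm{diag}(\Sigma,I_n),\qquad G=D'MD,\qquad\mu=\ell/\sqrt n.$$
By the Schur product theorem, $\Sigma\circ\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. Its entries are nonnegative, its diagonal entries are 1, and its row sums are $(\Sigma^2)_{jj}\le\kappa$.

### Properties of the design

Let $U_0=X$ and $U_j=Z_{\cdot j}$. Let $\Sigma_j\in\mathbb R^q$ be the covariance between a row of $Z$ and the corresponding entry of $U_j$, so that $|\Sigma_j|\le\kappa$.

**Lemma 1.** *Let $v$ be independent of the rows in $I_k$. With probability at least $1-1/n$, for all $0\le j,j'\le q$,*
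$$|U_j'M_k(v)U_{j'}-\Sigma_j'\mathrm{diag}(v)\Sigma_{j'}|\lesssim\frac{|v|}n+\frac{|v\circ\Sigma_j|+|v\circ\Sigma_{j'}|}{\sqrt n},$$
*and all entries of $\sqrt nM_k(v)U_j$ and $nM_k(v)$ are $\lesssim|v|/n+|v|_\infty/\sqrt n$ in absolute value.*

*Proof.* Condition on $v$ and put $R=\mathrm{diag}(v)$. View the rows $Z_{i\cdot}$ as column vectors, and let $\chi_{ij}=(U_j)_iZ_{i\cdot}-\Sigma_j$. The difference in the display equals
$$\frac1m\sum_i\chi_{ij}'R\Sigma_{j'}+\frac1m\sum_i\Sigma_j'R\chi_{ij'}+\frac1{m(m-1)}\sum_{i\ne i'}\chi_{ij}'R\chi_{i'j'}.$$
For $p\ge2$ and fixed $y$, sub-Gaussianity gives $\|\chi_{ij}'y\|_{L^p}\le Cp|y|$. By Minkowski's inequality, $|R\chi_{ij}|$ and $|RZ_{i\cdot}|$ have $L^p$ norm at most $Cp|v|$. Each term of the double sum thus has $L^p$ norm at most $Cp^2|v|$.

Martingale differences satisfy $\|\sum d_i\|_{L^p}^2\le(p-1)\sum\|d_i\|_{L^p}^2$ (Rio, 2009). Apply this once to each single sum. Apply it twice to each of the halves $i<i'$ and $i>i'$ of the double sum. The difference then has $L^p$ norm at most
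$$Cp^3\{|v|/m+(|v\circ\Sigma_j|+|v\circ\Sigma_{j'}|)/\sqrt m\}.$$
For distinct $i,i'\in I_k$, the remaining entries are
$$\frac{\sqrt n}mZ_{i\cdot}'R\Sigma_j+\frac{\sqrt n}{m(m-1)}\sum_{i'\ne i}Z_{i\cdot}'R\chi_{i'j}\qquad\text{and}\qquad\frac{n\,Z_{i\cdot}'RZ_{i'\cdot}}{m(m-1)}.$$
The same estimates bound their $L^p$ norms by $Cp^3\ell^2(|v|/n+|v|_\infty/\sqrt n)$. Take $p=\ell^2$ and use Markov's inequality and a union bound. ∎

**Lemma 2.** *Under the conditions of Theorem 1 there is a number $1\le\Lambda\lesssim1$ such that, with probability $1-o(1)$:*

1. *$\|\Gamma-\tilde\Sigma\|_{\max}\le\mu$, $\|Z\|^2\le Cq$ and $|X|^2\le Cn$.*
2. *$a'X\ge\sqrt n/C$ and $|c|_\infty\le C\ell\le\Lambda$.*
3. *$G=G^0+G^1$, where the rows of $G^0$ have norm at most $\Lambda$ and $\|G^1\|_{\max}\le\ell^{-2}$. Also $\|(X,D)'M(X,D)\|_{\max}\le\Lambda$.*
4. *$G_{jj}\ge c_j^2+1/(2\ell)$ for every $j$.*
5. *$\mathrm{tr}(MV)=a'Va+o(1)$ if $L=0$, and $\mathrm{tr}(MV)\le\sigma_Y^2L+C$ otherwise.*

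*Proof.* Part 1 follows from Bernstein's inequality, sub-Gaussian tails and the bound $\|Z\|\le C(\sqrt n+\sqrt q)$ (Vershynin, 2018, ch. 2 and 4). With $k^*=\lfloor1/(2\kappa\mu)\rfloor$, it implies that
$$\text{every principal submatrix of }\Gamma\text{ of order at most }k^*\text{ has eigenvalues in }[1/(2\kappa),2\kappa]. \tag{3}$$

*The contrast.* The eigenvalues of $V_\lambda$ lie in $[1,C]$, and the blocks contain $o(n)$ rows. Let $\eta^\circ$ be $\eta$ with these rows set to zero. Since $\eta_i$ is uncorrelated with $Z_{i\cdot}$, with probability $1-o(1)$ we have $|D'\eta^\circ|_\infty\le C\sqrt{n\ell}$. Also, both $X'\eta^\circ$ and $|\eta^\circ|^2$ equal $\omega^2n(1+o_{\mathbb P}(1))$, and $\omega^2\ge1/\kappa$. A small multiple of $\eta^\circ$ shows that the maximum in step 2 is at least $n/C$. Hence $b'X\ge n/C$ and $\sqrt n/C\le|b|\le2|X|$. This proves part 2, and gives $|t^{(1)}|_\infty\le C\ell^2$.

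*The weights.* We claim that for all $k$,
$$|v^{(k)}|_\infty\lesssim1,\qquad|v^{(k)}|\lesssim n\ell^{-A/2}. \tag{4}$$
Each $v^{(k)}$ is independent of the rows in $I_k$, so Lemma 1 applies to it.

Suppose first that $L=0$, so $\sqrt q\le n\ell^{-A/2}$. By Lemma 1,
$$t^{(k+1)}=(I-\Sigma\circ\Sigma/\kappa)t^{(k)}+e^{(k)},\qquad|e_j^{(k)}|\lesssim|t^{(k)}|/n+|t^{(k)}\circ\Sigma_j|/\sqrt n.$$
Note that $\sum_{j\ge1}|t\circ\Sigma_j|^2\le\kappa|t|^2$ and $|t|\le\sqrt q|t|_\infty$. Therefore $|e^{(k)}|\lesssim\ell^{-A/2}|t^{(k)}|$ and $|e^{(k)}|_\infty\lesssim\ell^{-A/2}|t^{(k)}|_\infty$. For large $A$ it follows that
$$|t^{(k+1)}|\le\{1-1/(2\kappa^2)\}|t^{(k)}|,\qquad|t^{(k+1)}|_\infty\le3|t^{(k)}|_\infty.$$
Since $3^B\lesssim1$, this proves (4). The choice of $B$ also gives
$$|t^{(B+1)}|\le\ell^{-3}|t^{(1)}|\le C\sqrt q/\ell. \tag{5}$$

Now let $L>0$, so that $B=0$ and the rows are Gaussian. Then $v_j^{(1)}\le2|c|_\infty(|c_j|-\sqrt L)_+$, and
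$$\Big\{\sum_{j\le q}(|c_j|-\sqrt L)_+^2\Big\}^{1/2}\le\sup_{|x|=1,\,|y|\le1}\big(x'Zy-\sqrt L|y|_1\big).$$
Take independent $N_1\sim N(0,I_n)$ and $N_2\sim N(0,\Sigma)$. The process $\sqrt\kappa\,x'N_1+y'N_2-\sqrt L|y|_1$ has the same means, and its increments have variances at least as large. By the Sudakov–Fernique inequality, the expected supremum is at most
$$\sqrt{\kappa n}+(2qe^{-L/2})^{1/2}=\sqrt{\kappa n}+\sqrt2\,n\ell^{-A/2}.$$
Markov's inequality gives (4).

*Part 3.* Let $M_0$ be the sum of the first two terms of $M$. Since $na_i^2\le|c|_\infty^2$ and $L\le C\ell$, we have $\|M_0\|\lesssim1/n$. Each row of $D'M_0D$ is thus of the form $D'y$ with $|y|\lesssim n^{-1/2}$. By (3), its $k^*$ largest entries have Euclidean norm $\lesssim1$. The others are then $\lesssim(k^*)^{-1/2}\lesssim n^{-1/4}$. Assign the largest entries to $G^0$ and the others to $G^1$.

For $k\ge1$, assign to $G^0$ the matrix $\Sigma\,\mathrm{diag}(v^{(k)})\Sigma$, padded with zeros. Its operator norm is $\lesssim1$. By Lemma 1 and (4), the remainder of $D'M_k(v^{(k)})D$ has entries $\lesssim\ell^{-A/2}$. For large $A$ this gives the decomposition. The entries involving $X$ are $\lesssim1$ by Lemma 1 and the bound on $\|M_0\|$.

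*Parts 4 and 5.* For $j>q$ we have $G_{jj}=c_j^2+L+1/\ell$. For $j\le q$, the sum in step 3 telescopes, and Lemma 1 gives
$$G_{jj}=c_j^2+L+1/\ell-t_j^{(B+1)}+\{(\Sigma\circ\Sigma)v^{(B+1)}\}_j+O(\ell^{-2}). \tag{6}$$
The term in braces is at least $v_j^{(B+1)}\ge t_j^{(B+1)}-L$, which proves part 4.

Next, $\mathrm{tr}(MV)=\tau^2q^{-1}\sum_{j\le q}G_{jj}+\sigma^2n^{-1}\sum_{j>q}G_{jj}$. If $L=0$, part 5 follows from (5) and (6). If $L>0$, it follows from (6) and the bounds
$$\sum_{j\le q}(c_j^2-t_j^{(1)})\le\|Z\|^2\le Cq,\qquad|v^{(1)}|_1\le|Z'a|^2\le Cq.\qquad∎$$

### Proof of Theorem 1

Fix a design satisfying Lemma 2 and condition on the magnitudes $|\theta_j|$. All bounds below are uniform in these magnitudes.

Put $k_0=\lceil2s\ell\rceil$ and $K=\lceil s\ell^5\rceil$. Order the indices by decreasing $|\theta_j|$. Let $S_1$ contain the first $k_0$ indices and $S_2$ the next $K-k_0$. Let $f$ be $\theta$ with these $K$ entries set to zero. The numbers $w=|f|_\infty$ and $\rho=|f|$ are nonrandom.

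Let $d$ be $\gamma^0-\hat\gamma$, padded with zeros. It has at most $k_0$ nonzero entries. Then
$$r=D(u+f),\qquad u=\theta_{S_1}+\theta_{S_2}+d.$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$|\Gamma f|_\infty\le\ell(w+\mu\rho),\qquad|\theta_{S_2}'\Gamma f|\le\ell|\theta_{S_2}|(w+\sqrt K\mu\rho), \tag{7}$$
$$|c'f|\le\ell\Lambda\rho,\qquad|Gf|_\infty\le\ell\Lambda\rho. \tag{8}$$
For (7), split $\Gamma$ into $\tilde\Sigma$ and a matrix with entries at most $\mu$, and condition on $\theta_{S_2}$. Further,
$$\mathrm{var}(f'Gf)=2\sum_{j\ne j'}G_{jj'}^2f_j^2f_{j'}^2\le4\Lambda^2w^2\rho^2+4\rho^4/\ell^4.$$
So by Chebyshev's inequality, with probability $1-o(1)$,
$$f'Gf\ge\sum_jG_{jj}f_j^2-\sqrt\ell\,(\Lambda w\rho+\rho^2/\ell^2). \tag{9}$$
None of (7)–(9) involves $d$. We assume from now on that they hold.

*Step 1: $g$ controls $u$ and $w$.* Adding $d$ changes at most $k_0$ entries, so
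$$|u|\ge|\theta_{S_2}|\ge\sqrt{K-k_0}\,w. \tag{10}$$
The vector $u-\theta_{S_2}$ has at most $2k_0$ nonzero entries and norm at most $2|u|$. Thus (7) gives
$$|u'\Gamma f|\le C\ell|u|(\sqrt{k_0}\,w+\sqrt K\mu\rho).$$
The vector $u$ has at most $2K\le k^*$ nonzero entries, and $u'\Gamma u=u'D'r/n-u'\Gamma f$. By (3),
$$|u|\le C\sqrt K\,g+C\ell(\sqrt{k_0}\,w+\sqrt K\mu\rho).$$
By (10), the term containing $w$ is at most $C|u|/\ell$ and can be absorbed on the left. Using (10) again,
$$|u|_1+w\le CK(g+\ell\mu\rho). \tag{11}$$

*Step 2: rejection forces $u$ and $w$ to be small.* Suppose that (2) holds. Note that $K\mu\lesssim\ell^{-2A}$. By (8) and (11),
$$s\ell^Ag<c'u+c'f\le C\Lambda Kg+2\ell\Lambda\rho.$$
For large $A$ we have $C\Lambda K\le s\ell^A/2$. Hence $\rho>0$ and $sg\lesssim\ell^{-A}\rho$. By (11), for large $A$,
$$|u|_1+w\le\rho/(\ell^3\Lambda). \tag{12}$$
Put $\varsigma^2=\sum_jc_j^2f_j^2$. By (8), (9), (12) and part 4 of Lemma 2,
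$$\hat\sigma^2\ge f'Gf-2\ell\Lambda\rho|u|_1-\Lambda|u|_1^2\ge\varsigma^2+\rho^2/(4\ell).$$
Also $|c'u|\le\rho/\ell^3$. Rejection therefore implies
$$c'f>(z_\alpha-2\ell^{-5/2})\{\varsigma^2+\rho^2/(4\ell)\}^{1/2}. \tag{13}$$

*Step 3: the probability of (13).* The conditions $\rho>0$ and $w\le\rho/(\ell^3\Lambda)$ are nonrandom. If either fails, rejection is impossible under (7)–(9). Otherwise $c'f$ is a sum of independent symmetric terms bounded by $\rho/\ell^3$, with variance $\varsigma^2$. If $\varsigma\ge\rho/\ell$, the Berry–Esseen theorem bounds the probability of (13) by $\alpha+O(\ell^{-2})$. If $\varsigma<\rho/\ell$, Chebyshev's inequality bounds it by $O(1/\ell)$. ∎

### Proofs of Theorem 2 and Theorem 3(c)

Fix a design satisfying Lemma 2. The entries of $\theta$ are now independent. Their sub-Gaussian norms are at most $C/\sqrt n$, and the squares of these norms sum to at most $C$. So with probability $1-o(1)$,
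$$|\Gamma\theta|_\infty\le\ell^2/\sqrt n,\qquad|(X,D)'MD\theta|_\infty\le\ell\Lambda. \tag{14}$$
By part 3 of Lemma 2, $\mathrm{var}(\theta'G\theta)\le C(\Lambda^2/n+\ell^{-4})$. Hence
$$\theta'G\theta=\mathrm{tr}(MV)+o_{\mathbb P}(1). \tag{15}$$
Put $g^*=|D'(Y-Z\gamma^0)|_\infty/n$. By (14), $g^*\le C|\beta|+\ell^2/\sqrt n$.

*The Lasso.* We follow Bickel, Ritov and Tsybakov (2009). Consider a minimizer of $|Y-Z\gamma|^2/(2n)+\lambda_1|\gamma|_1$ with $\lambda_1\ge2g^*$, and let $d$ be $\gamma^0$ minus this minimizer. Comparing its objective value with that of $\gamma^0$ gives
$$|d|_1\le4\sqrt s|d|,\qquad|Zd|^2/n\le3\lambda_1\sqrt s|d|.$$
Since $|Zd|^2/n\ge(1/\kappa-16s\mu)|d|^2$, we obtain $|Zd|^2/n\le Cs\lambda_1^2$. Every active column satisfies $|Z_{\cdot j}'Zd|/n\ge\lambda_1/2$. By (3), any set of at most $k^*$ active columns therefore has at most $Cs$ elements. As $Cs<k^*$, there are at most $Cs\le s\ell$ active columns in total.

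Step 5 consequently ends at a penalty of at most $4g^*$, so $|Z'r|_\infty/n\le4g^*$. For the final $d=\gamma^0-\hat\gamma$ we have $|Z'Zd|_\infty/n\le5g^*$, and (3) gives $|d|_1\le Cs\ell g^*$. Also $|r|_\infty/\sqrt n\le g^*+\mu|d|_1$. Thus $g\le Cg^*$.

*Expansion of the test.* Put $H=1+\sqrt n|\beta|$. We have shown that
$$|\beta|+|d|_1\lesssim\ell^{-2A}H,\qquad s\ell^Ag\lesssim\ell^{-A}H.$$
Since $r=X\beta+Zd+D\theta$, Lemma 2 and (14) give
$$|a'r-\beta a'X-c'\theta|\lesssim\ell^{-2A}H,\qquad|\hat\sigma-(\theta'G\theta)_+^{1/2}|\lesssim\ell^{-A}H.$$
For large $A$, on the event (14), the test therefore rejects if and only if
$$\beta a'X+c'\theta>z_\alpha(\theta'G\theta)_+^{1/2}+R_n,\qquad\text{where }|R_n|\le H/\ell. \tag{16}$$
This holds for all $\beta$ and $\gamma^0$ simultaneously.

*Theorem 2(a).* The variance of $c'\theta$ is $a'Va\in[\sigma^2,C]$. Since $|c|_\infty\le C\ell$, the Berry–Esseen theorem shows that $c'\theta$ is asymptotically normal. Now combine (15), (16) and parts 2 and 5 of Lemma 2.

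*Theorem 2(b).* The ratio $(b'X)^2/b'V_\lambda b$ is at least $2b'X-b'V_\lambda b$. It is thus at least the objective of step 2 at any feasible point.

Let $b^*=V_\lambda^{-1}\eta$, and let $b^\circ$ be $b^*$ with the rows in the blocks set to zero. For Gaussian rows, $\eta$ is independent of $Z$. Given $Z$, the entries of $D'b^\circ$ are centered normal with variance at most $Cn$. So $b^\circ$ is feasible with probability $1-o(1)$. Its objective value is
$$\eta'V_\lambda^{-1}\eta-(b^\circ-b^*)'V_\lambda(b^\circ-b^*)+2\xi'Z'b^\circ.$$
The second term is $o_{\mathbb P}(n)$, since $b^\circ-b^*$ has $o(n)$ nonzero entries of bounded variance. The third is $O_{\mathbb P}(\sqrt n)$.

If $\lambda=q\sigma^2/\tau^2$, then $V=\sigma^2V_\lambda$ and the claim follows. For the other case, Bernstein's inequality and a net of the unit sphere give, for Gaussian rows,
$$\|ZZ'/q-I\|=O_{\mathbb P}(\sqrt{n/q}). \tag{17}$$
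So if $q/n\to\infty$, both $V$ and $V_\lambda$ are multiples of $I+o_{\mathbb P}(1)$, and the claim follows again.

*Theorem 3(c).* For $\lambda=\infty$, the feasible point $\eta^\circ$ gives $(a'X)^2\ge\omega^2n(1-o_{\mathbb P}(1))$. Moreover $L\sim2\log(q/n^2)\to\infty$. In (16), for $\beta\ge h\beta_n$,
$$\beta a'X-R_n\ge(h-o_{\mathbb P}(1))\sigma_Y\sqrt L,\qquad c'\theta=O_{\mathbb P}(1),\qquad\theta'G\theta\le\sigma_Y^2L+O_{\mathbb P}(1).$$
Since $h>z_\alpha$, the test rejects with probability tending to one. ∎

### Proof of Theorem 3(a) and (b)

In this proof, redefine $a=X/|X|$ and $c=Z'a$. Given $X$, we have $c\sim N(0,\Sigma)$, and $c$ is independent of $(I-aa')Z$. Let $p\in\mathbb R^q$ be a function of $c$. In an orthonormal basis that starts with $a$, computing the variance of each entry gives
$$Z\,\mathrm{diag}(p)Z'=\Big(\sum_jp_jc_j^2\Big)aa'+\Big(\sum_jp_j\Big)(I-aa')+\Delta, \tag{18}$$
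where $a'\Delta a=0$ and
$$\mathbb E(\|\Delta\|_F^2\mid X,c)\le2\kappa n|p\circ c|^2+2\kappa n^2|p|^2.$$
For an even function $\psi$, the Hermite expansion gives $\mathrm{cov}(\psi(c_j),\psi(c_{j'}))\le\Sigma_{jj'}^2\mathrm{var}\,\psi(c_1)$. Therefore
$$\mathrm{var}\sum_j\psi(c_j)\le\kappa q\,\mathrm{var}\,\psi(c_1). \tag{19}$$

*(a)* Let $\psi(x)$ be $1$ if $|x|$ exceeds the median of $|c_1|$, and $-1$ otherwise. Then $\mathbb E\psi(c_1)=0$ and $m_\psi=\mathbb E\psi(c_1)c_1^2>0$. Let $\mathbb P'$ be the null model with $N(0,\sigma^2)$ errors and, given the design, independent coefficients
$$\gamma_j\sim N\big(0,\tau^2\{1+\psi(c_j)/2\}/q\big).$$
The conditional covariance $\tilde V$ of $Y$ lies between $V/2$ and $3V/2$. By (18) and (19),
$$\|\tilde V-V\|_F=O_{\mathbb P}(1),\qquad a'(\tilde V-V)a=\tau^2m_\psi/2+o_{\mathbb P}(1).$$
Let $\delta_i\in[-1/2,1/2]$ be the eigenvalues of $V^{-1/2}(\tilde V-V)V^{-1/2}$. The likelihood ratio of $N(0,\tilde V)$ to $N(0,V)$ has second moment $\prod_i(1-\delta_i^2)^{-1/2}=O_{\mathbb P}(1)$. So $\mathbb P'$ is contiguous to $\mathbb P_0$, the Gaussian model with $\beta=0$.

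Put $T=X'V^{-1}Y/\sqrt{J^*}$ and $\varphi^*=1\{T>z_\alpha\}$. Suppose that the power of $\varphi_n$ is at least $\Phi(h-z_\alpha)-o(1)$ along a subsequence. The likelihood ratio of the alternative to $\mathbb P_0$ is $e^{hT-h^2/2}$, and $\mathbb E_0\varphi_n\le\alpha+o(1)$. The Neyman–Pearson argument then gives
$$\mathbb E_0\big\{|\varphi_n-\varphi^*|\,|e^{hT}-e^{hz_\alpha}|\big\}\to0.$$
As $T$ is standard normal under $\mathbb P_0$, we get $\mathbb E_0|\varphi_n-\varphi^*|\to0$. By contiguity, the same holds under $\mathbb P'$.

By (17), however, the conditional variance of $T$ under $\mathbb P'$ tends to $1+\tau^2m_\psi/(2\sigma_Y^2)>1$. The rejection probability of $\varphi_n$ under $\mathbb P'$ thus tends to a number above $\alpha$. This contradicts validity.

*(b)* Fix $\delta\in(0,1)$ and put $u=\{2(1-\delta)\log(q/n^2)\}^{1/2}$. Let $S=\{j:u\le|c_j|\le u+1\}$. Its expected size is at least $qe^{-u^2/2}/(Cu)$. By (19), $|S|/n^2\to\infty$ in probability.

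Consider the null model with $\epsilon=0$, independent $\gamma_j\sim N(0,\sigma_Y^2/|S|)$ for $j\in S$, and $\gamma_j=0$ elsewhere. Let $\bar u^2$ be the average of $c_j^2$ over $S$, so that $\bar u/u\to1$. By (18), the conditional covariance of $Y$ is within $o_{\mathbb P}(1)$, in Frobenius norm, of
$$W=\sigma_Y^2\{I+(\bar u^2-1)aa'\}.$$
Taking $p_j=\tau^2/q$ in (18) likewise gives
$$\|V-\sigma_Y^2I\|_F=o_{\mathbb P}(1). \tag{20}$$

Now mix the Gaussian alternative over $\beta\sim N(0,\sigma_Y^2(\bar u^2-1)/|X|^2)$. Given the design, $Y$ is again centered normal, and by (20) its covariance is also within $o_{\mathbb P}(1)$ of $W$. The eigenvalues of $W$ are at least $\sigma_Y^2$. So the Kullback–Leibler divergence between the two conditional distributions tends to zero in probability, and their total variation distance does too.

The ratio of the mixing variance to $(1-\delta)\beta_n^2$ tends to one. We may therefore replace the mixing distribution by the nonrandom $\pi_n=N(0,(1-\delta)\beta_n^2)$. Validity gives
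$$\alpha+o(1)\ge\int\mathbb E_\beta\varphi_n\,\pi_n(d\beta)\ge\{1-\Phi(h/\sqrt{1-\delta})\}\inf_{\beta\ge h\beta_n}\mathbb E_\beta\varphi_n.$$
Let $\delta\downarrow0$. ∎

### Proof of Theorem 4

We use a mixture of the type in Cai and Guo (2017), with random signs. By scaling, assume $\sigma_Y=1$. Put $k=\lceil n/\log(q/n^2)\rceil$, so that $k/n\to0$ and $k/\sqrt n\to\infty$.

Draw $k$ distinct indices uniformly at random, together with $k$ fair signs. On these indices put $\xi_j=(8k)^{-1/2}$ and $\gamma_j=\pm(8k)^{-1/2}$. Set the other entries to zero. Let $\eta$ and $\epsilon$ have independent $N(0,7/8)$ entries, and put $X=Z\xi+\eta$ and $Y=Z\gamma+\epsilon$. Given the indices, this is one of the null models in the theorem.

The correlation of $X_i$ and $Y_i$ is $\varrho=\xi'\gamma$. It equals the sum of the signs divided by $8k$, so $|\varrho|\le1/8$. Condition on the signs. Let $Q_\varrho$ be the distribution in which $(X,Y)$ has the same marginal distribution but is independent of $Z$. Let $\Omega$ be the covariance matrix of $(X_i,Y_i)$, and put $F=(\xi,\gamma)\Omega^{-1/2}$. Each row of this $q\times2$ matrix has squared norm at most $2/(7k)$.

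Take two independent draws of the indices, with matrices $F_1,F_2$ and with $N$ indices in common. By Gaussian integration, the product of their likelihood ratios has mean $\det(I_2-F_1'F_2)^{-n}$ under $Q_\varrho$. The singular values of $F_1'F_2$ sum to at most $2N/(7k)$. The determinant is thus at least $1-2N/(7k)\ge e^{-N/k}$.

The moment generating function of the hypergeometric variable $N$ is bounded by that of a binomial variable with parameters $k$ and $k/q$. So the likelihood ratio of the mixture has second moment at most
$$\mathbb Ee^{nN/k}\le\exp(k^2e^{n/k}/q)\le\exp(k^2/n^2)\to1.$$
Hence the mixture is within $o(1)$ of $Q_\varrho$ in total variation, uniformly over the signs.

Under $Q_\varrho$, the outcome given the design is $N(\varrho X,(1-\varrho^2)I)$. Under the Gaussian alternative with $\beta=\varrho$, it is $N(\varrho X,V)$, and the design has the same distribution. By (20) and $\sqrt n\varrho^2=o_{\mathbb P}(1)$, the total variation distance between these tends to zero in probability. The power of $\varphi_n$, averaged over $\beta=\varrho$, is therefore at most $\alpha+o(1)$. Finally, by the central limit theorem,
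$$\mathbb P(\varrho\ge h\beta_n)\to1-\Phi(8\sqrt2\,h)\ge1-\Phi(12h),$$
which gives the stated bound. ∎
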